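# A Short Proof of Polylogarithmic Update Time for Fully Dynamic Submodular Maximization over a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a normalized monotone submodular function over a matroid of rank at most $k$ while an oblivious adversary makes $n$ insertions and deletions. Recent work maintains a $(1/4-\epsilon)$-approximation in expectation with polylogarithmically many amortized oracle queries. We give a short, self-contained proof of this theorem, with the smaller total query bound

$$O\Big(\frac n\epsilon\log(2k)\log^2(2n)\Big)$$

on every execution. The algorithm runs the streaming exchange rule along a single list and rewrites a suffix of that list after each update. It fills a position by drawing $O(\log n)$ remaining elements and choosing one with probability inversely proportional to its gain. It uses no guesses of the optimum, marginal buckets, or trial scans, and it needs to know neither $n$ nor $k$.

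## 1 Introduction

Many selection problems ask for a valuable subset of a collection that keeps changing. Submodular functions model values that overlap, and matroids model restrictions such as quotas. When elements only arrive, the exchange rule of Chakrabarti & Kale (2015) maintains a quarter of the optimum. Deletions are harder, because one deleted element may have caused many others to be discarded.

Two recent papers overcome this difficulty with polylogarithmic amortized query complexity. Banihashem et al. (2026) bound the number of queries in expectation. Anonymous (2026, Theorem 4) obtains the ratio $1/4-\epsilon$ with $O(\epsilon^{-1}n\log^3(k/\epsilon)\log(2k)\log^2(2n))$ queries on every execution. That theorem also restricts queries to live elements, permits reinsertion, and allows $n$ to be unknown.

We prove all of these guarantees with a simpler algorithm and analysis, and we remove the factor $\log^3(k/\epsilon)$. The proof assumes only textbook properties of matroids. Table 1 compares the bounds.

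**Table 1:** Monotone submodular maximization over a matroid under insertions and deletions. The first four query bounds hold in expectation, and the last two hold on every execution.

| Result | Ratio | Amortized queries per update |
|---|---|---|
| Dütting et al. (2023) | $1/(4+O(\epsilon))$ | $O(\epsilon^{-1}k^2\log^3(k/\epsilon)\log(2k)\log^2(2n))$ |
| Banihashem et al. (2024) | $1/(4+\epsilon)$ | $O(k\log^3(k/\epsilon)\log(2k))$ |
| Gao et al. (2026) | $0.3178-\epsilon$ | $O(\epsilon^{-2}k^3\log^5(k/\epsilon)\log^2(2k))$ |
| Banihashem et al. (2026) | $1/(4+\epsilon)$ | $\mathrm{poly}(\log n,1/\epsilon)$ |
| Anonymous (2026) | $1/4-\epsilon$ | $O(\epsilon^{-1}\log^3(k/\epsilon)\log(2k)\log^2(2n))$ |
| **This paper** | $1/4-\epsilon$ | $O(\epsilon^{-1}\log(2k)\log^2(2n))$ |

**Related work.** Most of our ingredients are known. The exchange rule and its accounting are due to Chakrabarti & Kale (2015), and its binary-search implementation appears in Dütting et al. (2023). From Anonymous (2026) we take the idea of removing deleted elements from saved solutions while keeping their weights in the analysis.

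Zhang et al. (2022) make the exchange rule robust to deletions by sampling from a buffer with probability inversely proportional to marginal value. Dütting et al. (2026) use this sampler in a dynamic hierarchy to limit changes to the solution. Both evaluate the entire candidate pool before each selection. Replacing a full scan by a small random sample is familiar from stochastic greedy (Mirzasoleiman et al., 2015).

Our rebuilding schedule is a binary counter, as in Bentley & Saxe (1980). It is closest to the schedule of Peng & Rubinstein (2023), who rewind an incremental algorithm and reorder a suffix of its input using a known deletion order. For matching constraints, Hajiaghayi et al. (2026) give dynamic submodular algorithms with polylogarithmic query bounds.

**Technique overview.** We keep all inserted elements in one list and save the streaming solution after every position. Update $t$ rewrites the last $O(\lambda(t)/\epsilon)$ positions, where $\lambda(t)$ is the largest power of two dividing $t$. A position filled from a pool of $m$ elements is then rewritten within $O(\epsilon m)$ updates. Hence only an $O(\epsilon)$ fraction of that pool can be deleted while the choice remains in force.

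Those few elements might carry most of the value. Inverse-gain sampling solves this problem by giving every candidate the same expected contribution, but evaluating all $m$ gains is too expensive. The step we add is Lemma 2: inverse-gain sampling among only $O(\log n)$ uniform draws gives the same protection, up to a constant factor and a small additive error.

The lemma holds for arbitrary nonnegative gains. We therefore need not group similar gains, bound their range by guessing the optimum, or track how they change between selections. Each selection fills one position, so the query bound is a direct count. Table 2 shows what is removed.

**Table 2:** Components of the three polylogarithmic algorithms.

| Component | Banihashem et al. (2026) | Anonymous (2026) | This paper |
|---|---|---|---|
| Parallel runs for value scales | yes | yes | no |
| Marginal buckets | yes | yes | no |
| Acceptance history used in queries | yes | yes | no |
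| Structure | layers with update buffers | levels with residual sets | one list |
| Sampling | batch size estimated by trial permutations | speculative scan and search for a stopping point | $O(\log n)$ independent draws |

**Paper structure.** Section 2 fixes the model. Section 3 gives the algorithm and its basic properties, and Section 4 proves the main theorem. Every proof appears in full in the main text.

## 2 Preliminaries

**Matroid.** Let $\mathcal M=(\mathcal V,\mathcal I)$ have rank at most $k$, where $k\ge1$. We abbreviate $S\cup\{x\}$ by $S+x$ and $S\setminus\{x\}$ by $S-x$. A circuit is a minimal dependent set. We use two standard facts (see Oxley, 2011).

- **(M1)** If $I$ is independent and $I+x$ is dependent, then $I+x$ contains exactly one circuit. Removing any element of this circuit restores independence.
- **(M2)** If $T$ is independent, $C$ is a circuit, and $y\in T\cap C$, then $T-y+z$ is independent for some $z\in C\setminus T$.

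For (M2), note that otherwise $T-y$ would span $C-y$ and hence $y$.

**Dynamic submodular maximization.** The function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\varnothing)=0$. Write $f(x\mid S)=f(S+x)-f(S)$. Starting from $V_0=\varnothing$, update $t$ inserts an absent element or deletes a present one, producing the *live* set $V_t$. The sequence is *oblivious*: it does not depend on the algorithm's random choices. After update $t$, the algorithm must report an independent set $X_t\subseteq V_t$, which we compare with

$$\mathrm{OPT}_t=\max\{f(S):S\subseteq V_t,\ S\in\mathcal I\}.$$

The cost is the number of value and independence queries. A query may contain only live elements.

**Reinsertion.** We treat every insertion as a new parallel copy of its element. The value of a set of copies is the value of its set of originals. It is independent if its originals are distinct and form an independent set. This gives a normalized monotone submodular function and a matroid of rank at most $k$. At most one copy of each element is live at a time, so $\mathrm{OPT}_t$ is unchanged, and a query on live copies is a single query on live originals.

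We may thus assume that deleted elements never return. Let $N_t$ be the set of all elements inserted by time $t$, live or not, and put $n_t=|N_t|\le t$.

## 3 Algorithm

For $0<\epsilon\le1/10$, set

$$\delta=\epsilon/20,\qquad q=1+\lceil2/\delta\rceil,\qquad r_i=\lceil4\log_2(2i)\rceil\quad(i\ge1).$$

Since $r\le2^{r/2}$ for $r\ge4$, the sample sizes $r_i$ satisfy

$$\sum_{i\ge1}r_i2^{1-r_i}\le\sum_{i\ge1}2^{1-r_i/2}\le\sum_{i\ge1}\frac1{2i^2}<1.\tag{1}$$

**The exchange rule.** Let $I$ be a live independent set whose elements carry weights $w$, and let $x\notin I$. Algorithm 1 computes the result of offering $x$ to $I$, without changing any stored data. It returns a new set, a weight for $x$, and the *gain* $g_I(x)$. The gain equals the weight if $x$ is accepted and is zero otherwise.

```
Algorithm 1  OFFER(x, I)                       returns (set, weight, gain)

  if x is not live: return (I, 0, 0)               // x is skipped
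  v ← f(x | I)
  if I + x is independent: return (I + x, v, v)    // x is accepted
  y ← a lightest element of the circuit in I + x,
      where x counts with weight v/2
  if y = x: return (I, v/2, 0)                     // x is rejected
  return (I + x − y, v, v)                         // x is accepted, evicts y
```

**Lemma 1 (One offer).** *OFFER returns a live independent set using $O(\log(2k))$ queries, all on live elements. Let $w(x)$ be the returned weight. A rejected or evicted element has minimum weight in the circuit of $I+x$, and if $x$ evicts $y$, then $w(x)\ge2w(y)$.*

*Proof.* Independence follows from (M1). An evicted $y$ has $w(y)\le v/2$, and it remains lightest when the weight of $x$ rises to $v$. A rejected $x$ keeps the weight with which it was lightest.

To find $y$, sort $I+x$ by nonincreasing weight, breaking ties by insertion time. A prefix is dependent exactly when it contains the unique circuit. So we can take $y$ to be the last element of the shortest dependent prefix, found by binary search among at most $k+1$ prefixes. ∎

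**Selection from a small sample.** Algorithm 2 chooses an element from a finite nonempty pool $P$ with gains $g:P\to\mathbb R_{\ge0}$. It evaluates only $r$ gains.

```
Algorithm 2  SELECT(P, g, r)

  draw x_1, ..., x_r from P independently and uniformly
  if some g(x_a) = 0: choose such an index a uniformly
  else: choose an index a with probability proportional to 1/g(x_a)
  return x_a
```

In the next lemma, $B$ stands for the elements that will soon be deleted. The algorithm knows neither $B$ nor the cap $c$.

**Lemma 2 (Sampled inverse-gain selection).** *Let $r\ge2$, $c\ge0$, and $B\subseteq P$ with $|B|\le\delta|P|$. The element $e=\mathrm{SELECT}(P,g,r)$ satisfies*

$$\mathbb E\big[\min\{g(e),c\}\,\mathbf 1\{e\in B\}\big]\le8\delta\,\mathbb E\big[g(e)\,\mathbf 1\{e\notin B\}\big]+\delta c\,r2^{1-r}.$$

*Proof.* Fix $x_2,\dots,x_r$, and let $p(x)$ be the probability that index 1 is chosen when $x_1=x$. Define

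$$\alpha=\frac1{|P|}\sum_{x\in B}\min\{g(x),c\}\,p(x),\qquad \beta=\frac1{|P|}\sum_{x\in P\setminus B}g(x)\,p(x).$$

By symmetry among the draws, the two expectations in the lemma are $r\,\mathbb E[\alpha]$ and $r\,\mathbb E[\beta]$.

Put $H=\big(\sum_{a=2}^r1/g(x_a)\big)^{-1}$, with $H=0$ if one of these gains is zero. Whenever $g(x)>0$, we have $p(x)=H/(H+g(x))$. Thus, for every $x\in P$,

$$g(x)p(x)\le H,\qquad\text{and}\qquad g(x)p(x)\ge H/2\ \text{ if }g(x)\ge H.$$

Let $\mu$ be a median gain, so that at least half of $P$ has gain at least $\mu$ and at most half has gain greater than $\mu$.

If $H\le\mu$, then at least $(1/2-\delta)|P|\ge|P|/4$ elements outside $B$ have gain at least $H$. Hence $\beta\ge H/8$ and $\alpha\le\delta H\le8\delta\beta$.

If $H>\mu$, we use $\alpha\le\delta c$. Since $H\le g(x_a)$ for every $a\ge2$, this case requires all $r-1$ of those gains to exceed $\mu$. It therefore has probability at most $2^{1-r}$.

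Together the cases give $\mathbb E[\alpha]\le8\delta\,\mathbb E[\beta]+\delta c\,2^{1-r}$. Multiplying by $r$ proves the lemma. ∎

**The list and its updates.** After update $t$, the algorithm stores an ordering $e_1,\dots,e_{n_t}$ of $N_t$. Position $i$ also stores a weight $w(e_i)$ and an independent set $I_i\subseteq\{e_1,\dots,e_i\}$. We put $I_0=\varnothing$. Deleted elements stay in the list, so its length does not depend on the random choices. Algorithm 3 handles both insertions and deletions.

```
Algorithm 3  UPDATE(t)

  record the update in V_t and N_t
  λ(t) ← the largest power of two dividing t
  j ← max{0, n_t − q·λ(t)}                     // keep positions 1, ..., j
  P ← N_t \ {e_1, ..., e_j}
  I ← I_j ∩ V_t
  for i = j + 1, ..., n_t:                     // write position i
      e_i ← SELECT(P, g_I, r_i)                // gains computed by OFFER
      (I, w(e_i), ·) ← OFFER(e_i, I)
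      I_i ← I;  P ← P − e_i
  report X_t ← I
```

The kept prefix exists because $j\le n_t-1\le n_{t-1}$. By Lemma 1, $I$ is live and independent throughout the loop. Hence the output is feasible and every query is allowed.

**Lemma 3 (Age of a position).** *Fix $t$ and $i\le n_t$, and let $s_i\le t$ be the last update that wrote position $i$. Then $s_i$ does not depend on the random choices, and no update in $(s_i,t]$ changes positions $1,\dots,i$. The pool $P_i$ from which $e_i$ was selected satisfies $t-s_i\le\delta|P_i|$.*

*Proof.* Each update writes a suffix whose endpoints depend only on the update sequence. This gives the first two claims.

For the last claim, write $s=s_i$ and assume $s<t$. Let $h$ be the largest power of two with $h\le t-s$. Some $u\in(s,s+h]$ is a multiple of $h$. Update $u$ kept position $i$, so $i\le n_u-qh\le n_s-(q-1)h$. Therefore

$$|P_i|=n_s-i+1>(q-1)h\ge2h/\delta>(t-s)/\delta.\qquad∎$$

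**Theorem 4 (Main theorem).** *Let $0<\epsilon\le1/10$, let $f$ be normalized, monotone, and submodular, and let the matroid have rank at most $k$. On any oblivious sequence of $n\ge1$ insertions and deletions, with reinsertion allowed, Algorithm 3 reports independent sets $X_t\subseteq V_t$ satisfying*

$$\mathbb E[f(X_t)]\ge(1/4-\epsilon)\,\mathrm{OPT}_t\qquad\text{for every }t.$$

*Every execution makes $O(\epsilon^{-1}n\log(2k)\log^2(2n))$ value and independence queries in total, all on live elements. The algorithm is given neither $n$ nor $k$.*

Since $k/\epsilon\ge10$, this implies Theorem 4 of Anonymous (2026).

## 4 Analysis

It remains to prove the approximation ratio and count the queries.

### 4.1 The Approximation Guarantee

Fix $t$ and abbreviate $V=V_t$, $X=X_t$, and $\mathrm{OPT}=\mathrm{OPT}_t$. All weights and decisions below are those recorded in the list at time $t$, and $w(S)=\sum_{e\in S}w(e)$. By Lemma 3, this list describes a single pass in which $I_i$ results from offering $e_i$, at time $s_i$, to

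$$J_i=I_{i-1}\cap V_{s_i}.$$

Each element is offered once in this pass, so an element that leaves the solution never reenters it.

Let $A$ and $R$ be the sets of accepted and rejected elements. An element of $V$ has been live ever since its insertion, so it was neither skipped nor lost in an intersection with some $V_{s_i}$. Thus $V\subseteq A\cup R$. Moreover, $A$ is the disjoint union of

$$X,\qquad Y=(A\cap V)\setminus X,\qquad D=A\setminus V,$$

and every element of $Y$ was evicted. Define the live accepted weight and the capped deletion loss by

$$W=w(X)+w(Y),\qquad L=\sum_{d\in D}\min\{w(d),2\,\mathrm{OPT}\}.$$

The next lemma is the streaming analysis with $L$ as an error term.

**Lemma 5 (Exchange accounting).** *On every execution,*

$$W\le2f(X)+L\qquad\text{and}\qquad\mathrm{OPT}\le4f(X)+4L.$$

*Proof.* *Weights and values.* For every $i$,

$$X\cap\{e_1,\dots,e_{i-1}\}\subseteq J_i\subseteq A\cap\{e_1,\dots,e_{i-1}\}.$$

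An accepted $e_i$ has weight $f(e_i\mid J_i)$, and a rejected one has half that weight. Submodularity, with $f(X)$ and $f(A)$ expanded as sums of marginals in list order, gives

$$w(X)\le f(X),\qquad f(A)\le w(A),\qquad f(e\mid A)\le2w(e)\quad(e\in R).\tag{2}$$

*Evicted weight.* Each $y\in Y$ is live and $\{y\}$ is independent, so $w(y)\le f(\{y\})\le\mathrm{OPT}$. By Lemma 1, the element $e\in A$ that evicted $y$ therefore satisfies $2w(y)\le\min\{w(e),2\,\mathrm{OPT}\}$. Each element evicts at most one other, so summing gives $2w(Y)\le W+L$. Substituting $w(Y)=W-w(X)$ and using (2), we obtain

$$W\le2w(X)+L\le2f(X)+L.\tag{3}$$

*Weight of the optimum.* Let $O\subseteq V$ be an optimal independent set. Start with $S=A\cup R\supseteq O$ and go through the list, removing each element from $S$ when it is rejected or evicted.

Suppose $y$ is removed at position $i$. Just before its removal, $J_i+e_i\subseteq S$, so by Lemma 1 it is a lightest element of a circuit $C\subseteq S$. By (M2), any independent subset of $S$ containing $y$ can exchange it for another element of $C$ without losing weight. The maximum weight of an independent subset of $S$ thus never decreases. At the end $S\subseteq X\cup D$, so

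$$w(O)\le w(X)+w(D).\tag{4}$$

*Combining the bounds.* If some $d\in D$ has $w(d)>2\,\mathrm{OPT}$, then $L\ge2\,\mathrm{OPT}$ and the second claim is immediate. Otherwise $L=w(D)$ and $w(A)=W+L$. Since $O\setminus A\subseteq R$, monotonicity, submodularity, and (2)–(4) give

$$\begin{aligned}
\mathrm{OPT}&\le f(A)+\sum_{e\in O\setminus A}f(e\mid A)\le w(A)+2w(O)\\
&\le(W+L)+2\big(f(X)+L\big)\le4f(X)+4L.\qquad∎
\end{aligned}$$

**Lemma 6 (Expected deletion loss).** $\mathbb E[L]\le\epsilon\,\mathrm{OPT}$.

*Proof.* Fix a position $i$. Since $s_i$ is deterministic, we may condition on all random choices made before update $s_i$ calls SELECT for this position. This fixes the pool $P_i$ and the gain function $g_i$ of that call, while its draws remain fresh. As the updates are oblivious, it also fixes

$$B_i=P_i\cap(V_{s_i}\setminus V).$$

Each member of $B_i$ is deleted during $(s_i,t]$, so Lemma 3 gives $|B_i|\le t-s_i\le\delta|P_i|$. Hence Lemma 2 applies to this call with $B=B_i$ and $c=2\,\mathrm{OPT}$.

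The gain $g_i(e_i)$ is $w(e_i)$ if $e_i$ is accepted and zero otherwise. An accepted $e_i$ belongs to $D$ exactly when it belongs to $B_i$. Consequently,

$$L=\sum_i\min\{g_i(e_i),c\}\,\mathbf 1\{e_i\in B_i\},\qquad W=\sum_i g_i(e_i)\,\mathbf 1\{e_i\notin B_i\}.$$

Take expectations of the bounds from Lemma 2 and sum over $i$. Using (1), then Lemma 5 and $f(X)\le\mathrm{OPT}$, we get

$$\mathbb E[L]\le8\delta\,\mathbb E[W]+2\delta\,\mathrm{OPT}\le8\delta\,\mathbb E[L]+18\delta\,\mathrm{OPT}.$$

The variable $L$ is bounded and $8\delta\le1/10$. Rearranging gives $\mathbb E[L]\le20\delta\,\mathrm{OPT}=\epsilon\,\mathrm{OPT}$. ∎

Lemmas 5 and 6 yield

$$\mathbb E[f(X)]\ge\mathrm{OPT}/4-\mathbb E[L]\ge(1/4-\epsilon)\,\mathrm{OPT}.$$

### 4.2 Query Complexity

Update $t$ writes at most $q\lambda(t)$ positions. The total number of writes is therefore at most

$$q\sum_{t=1}^n\lambda(t)\le q\sum_{a=0}^{\lfloor\log_2n\rfloor}2^a\Big\lfloor\frac n{2^a}\Big\rfloor\le qn\log_2(2n).$$

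Writing position $i$ takes $r_i+1=O(\log(2n))$ calls to OFFER, each using $O(\log(2k))$ queries. Evaluating the reported set adds one query per update. Since $q=O(1/\epsilon)$, every execution uses

$$O\Big(\frac n\epsilon\log(2k)\log^2(2n)\Big)$$

queries. The parameters $q$, $r_i$, and $\lambda(t)$ involve neither $n$ nor $k$, and Section 2 covers reinsertion. This completes the proof of Theorem 4. ∎

## 5 Conclusion

The streaming exchange rule becomes fully dynamic when suffixes of its input are reordered on a binary-counter schedule by sampled inverse-gain selection. Beyond the streaming accounting, the proof needs only a median estimate for one selection and a bound on the age of a list position. The query bound is amortized, and a single update may still rewrite the whole list.

## AI Use Statement

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.
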